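\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}

\title{\LARGE \bf
Regular Feedback Linearization of a Hovering Aerial Manipulator with
Rotor Motor Dynamics Can Require 7/4 Integrators per Joint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper bounds the number of integrators needed to linearize an aerial manipulator whose model includes the rotor motors. With thrust and moments as inputs, two integrators suffice for any number $k$ of joints. We take the motor voltages and the joint torques as inputs, neglect the spin momentum of the rotors, and allow every smooth dynamic feedback that is regular at a hover. For a generic design with $k\geq 6$ and second-order DC motors, the least order of a linearizing compensator lies between $\lfloor 3k/2\rfloor$ and $\lfloor 7k/4\rfloor+1$. On a nonempty open set of these designs it is at least $\lfloor 7k/4\rfloor$, and with first-order motors it is exactly $\lfloor 3k/4\rfloor+1$ there. The lower bounds come from the curvature of the mechanical connection. The upper bounds come from new flat outputs built on a foliation by motions of zero angular momentum.
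\end{abstract}

\section{INTRODUCTION}

An aerial manipulator is a multi-rotor vehicle that carries a robot arm. Although underactuated, it is differentially flat \cite{Fliess}. Wei, H\aa rderup and Burdick \cite{Wei} used Lagrangian reduction to prove that the center-of-mass (CoM) momentum, the yaw angle and the $k$ joint angles are flat outputs of the reduced dynamics; see also \cite{Welde}. They add two integrators to the thrust, obtain a Brunovsk\'y form, and design a control Lyapunov function based quadratic program on it. Recent controllers rely on the same extension \cite{Tariq}.

In \cite{Wei} the two integrators are motivated by a DC motor model, in which the voltage sets the second derivative of the thrust. One may therefore hope that a vehicle commanded by voltages needs no extension, or at most a fixed number of integrators. The difficulty is that the same motors also delay the rotor moments, while the joint torques act on the base at once.

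This paper shows that the extension must then {\em grow linearly with the number of joints}, for generic designs and regular feedback at a hover. For $k\geq6$ and the motor model of \cite{Wei}, a generic design needs at least $\lfloor 3k/2\rfloor$ integrators, and an open set of designs needs at least $\lfloor 7k/4\rfloor$. The flat outputs of \cite{Wei} give a compensator of order $2k+2$. We construct other flat outputs that lower this to $\lfloor 7k/4\rfloor+1$ for generic designs. The worst case over these designs is thus known to within one integrator. For first-order motors we determine it exactly.

Earlier work on the size of a linearizing extension treats small orders, particular feedbacks, or a given output. Systems that need one integrator are characterized in \cite{Nicolau}, and two-input systems that need at most two in \cite{Gstottner}. The number of integrators in a prolongation is bounded from above in \cite{Sluis}. Minimal prolongations for a given flat output are studied in \cite{Hartl}, with a planar aerial manipulator as an example. Our lower bounds hold for all flat outputs that are nonsingular at the hover, and also for regular compensators that do not come from a flat output. We know of no earlier lower bound for aerial manipulators that grows with $k$.

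We borrow several tools. Quadratic terms at an equilibrium are classical obstructions to linearization \cite{Kang}. We treat them as quadratic differential forms modulo total derivatives \cite{Willems} and use minimal polynomial bases \cite{Forney}. The curvature involved is that of the falling cat \cite{Montgomery}. Our foliation follows the Cartan--K\"ahler construction \cite{Bryant}, applied to regular isotropic subspaces as in \cite{Gromov}, and is related in spirit to reactionless manipulation \cite{Nenchev}. The isotropy bound for quaternionic forms is classical. What we add is the link between curvature and compensator order, and serial arms that realize the quaternionic case.

Section \ref{sec:sys} describes the vehicles, Section \ref{sec:conn} recalls the mechanical connection, and Section \ref{sec:dyn} gives the dynamics. Section \ref{sec:main} states the main theorem and proves lower and upper bounds in terms of curvature. Section \ref{sec:arms} constructs the worst-case arms and completes the proof.

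\section{System Description}\label{sec:sys}

We use the class of \cite{Wei} together with its motor model.

\noindent\textbf{Definition:} An \textbf{Aerial Manipulator (AM)} with motors of order $r\in\{1,2\}$ has the following properties.
\begin{itemize}
\item A rigid base carries $N\geq4$ rotors with a common thrust direction. The total thrust and the three base moments are linear in the rotor thrusts $f\in\R^N$, and this linear map has rank four.
\item A serial arm with $k$ rigid links and $k$ revolute joints is mounted on the base. Every joint torque is an input.
\item Rotor $j$ has speed $\varpi_j>0$, thrust $f_j=c_T\varpi_j^2$, and a voltage input. For $r=2$ its states are $\varpi_j$ and the armature current, and the voltage sets $\ddot f_j$, as in \cite[Sec.~V-C]{Wei}. For $r=1$ the inductance is neglected and the voltage sets $\dot f_j$.
\item Gravity and the rotor forces and moments are the only external loads. As in \cite{Wei}, the spin momentum of the rotors is neglected.
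\end{itemize}

Let $R\in SO(3)$ be the base attitude, $\eta\in\mathbb{T}^k$ the joint angles, and $q=(R,\eta)\in Q\triangleq SO(3)\times\mathbb{T}^k$. The thrust direction is $b=Re_3$ and the total mass is $m_t$. A {\em hover} is an equilibrium at rest with $q_0=(I,\eta_0)$ and with rotor thrusts $f_0$ that are all positive.

A {\em design} lists the following data in the base frame at the posture $\eta_0$. For each joint it gives the oriented axis, the first of which passes through the base origin. For each of the $k+1$ bodies it gives the positive mass, the CoM, and the positive definite second moment $\Sigma=\int\rho\rho^T d\mu$ about that CoM, where $\mu$ is the mass measure. The designs form a connected real-analytic manifold $\mathcal{A}_k$. Self-collisions are ignored. Our results apply to any set of rotors that can hold the design in a hover, such as a sufficiently wide symmetric quadrotor.

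\section{Mechanical Connection Preliminary}\label{sec:conn}

Let $\rho(q)$ now denote the position of a material point relative to the system CoM, in the inertial frame. The angular momentum about the CoM is $L=\Theta_q(\dot q)$, where
\begin{equation*}
\Theta=\int\rho\times d\rho\;d\mu
\end{equation*}
is an analytic $\R^3$-valued one-form on $Q$. On rigid rotations $\Theta$ is the locked inertia tensor, which is invertible. Its kernel is the horizontal space of the mechanical connection.

Write $\Theta_0=\Theta_{q_0}$ and $\Hc=\ker\Theta_0$. The joint rates identify $\Hc$ with $\R^k$. Let $\Omega=d\Theta_{q_0}$, so that
\begin{equation}\label{eq:curv}
\Omega(h,h')=2\int d\rho(h)\times d\rho(h')\,d\mu ,\quad h,h'\in T_{q_0}Q .
\end{equation}
On $\Hc$, this is the curvature of the connection multiplied by the locked inertia. The {\em tilt map} is $\beta=db_{q_0}:T_{q_0}Q\to e_3^\perp$. It has rank two on $T_{q_0}Q$.

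A subspace $S\subset\Hc$ is {\em isotropic} if $\Omega(S,S)=0$. We set
\begin{align*}
\delta&\triangleq\max\{\dim S: S\subset\Hc\text{ is isotropic}\},\\
\delta_0&\triangleq\dim\{h\in\Hc:\Omega(h,\Hc)=0\}.
\end{align*}
Since Grassmannians are compact, $\delta$ cannot increase under a small change of the configuration or of the design.

\begin{definition}(Rank Condition)
A design satisfies the rank condition if $\Omega(h,\cdot):\Hc\to\R^3$ has rank at least two for every nonzero $h\in\Hc$.
\end{definition}

\begin{definition}(Admissible Frame)
Let $a\geq2$. Independent vectors $h_1,\dots,h_a\in\Hc$ form an admissible $a$-frame if their span is isotropic, the $3(a-1)$ components of $\Omega(h_1,\cdot),\dots,\Omega(h_{a-1},\cdot)$ are independent covectors on $\Hc$, and $\beta h_1,\beta h_2$ are independent.
\end{definition}

\section{System Dynamics with Rotor Motors}\label{sec:dyn}

\subsection{The Reduced Dynamics}
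Let $p$ be the linear momentum in the inertial frame. Written about the CoM, the momentum and reconstruction equations are
\begin{equation}\label{eq:dyn}
\dot p=(\mathbf{1}^Tf)\,b-m_tg\,e_3,\quad \dot L=W(q)f,\quad \Theta_q(\dot q)=L .
\end{equation}
Here $W(q)f$ is the moment of the rotors about the CoM. The map $f\mapsto(\mathbf{1}^Tf,W(q)f)$ differs from the base wrench by an invertible transformation, so it has rank four.

\subsection{Control Affine Form}
The joint accelerations are affine in the joint torques. The coefficient is a diagonal block of the inverse mass matrix, hence invertible. After a change of motor coordinates and an invertible static feedback, the state and input are therefore
\begin{equation*}
x=(p,L,q,\dot\eta,f,\dots,f^{(r-1)}),\qquad u=(\ddot\eta,f^{(r)}),
\end{equation*}
with dimensions
\begin{equation}\label{eq:dims}
n=9+2k+rN,\qquad m=k+N .
\end{equation}
The last equation of \eqref{eq:dyn} makes $\dot q$ a function of $x$. The hover is $x_0$, with $u=0$.

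\section{Minimal Dynamic Extension}\label{sec:main}

We use dynamic feedback linearization in the sense of \cite{Charlet}, with regularity imposed at the hover.

\begin{definition}(Linearizing Compensator)
A linearizing compensator of order $\nu$ is a smooth feedback
\[
\dot w=\alpha_1(x,w,v),\quad u=\alpha_2(x,w,v),
\]
with $w\in\R^\nu$, $v\in\R^m$ and $\alpha_1,\alpha_2$ vanishing at $(x_0,0,0)$, that has two properties.
\begin{itemize}
\item In some smooth chart $z=(y_i^{(l)})_{1\leq i\leq m,\,0\leq l<\kappa_i}$ centered at $(x_0,0)$, the closed loop is $y_i^{(\kappa_i)}=v_i$, with $\kappa_i\geq1$.
\item It is {\em regular}: the transfer matrix from $v$ to $u$ of the closed loop, linearized at the hover, is invertible over $\R(s)$.
\end{itemize}
The least such order for motors of order $r$ is denoted $\nu_r$.
\end{definition}

Counting states gives
\begin{equation}\label{eq:count}
\nu=\textstyle\sum_i\kappa_i-n .
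\end{equation}

Every flat output $y$ that is nonsingular at the hover yields such a compensator \cite{Fliess,Hartl}. We recall why. Normalize $y$ to vanish at the hover, and let $x=\varphi(z)$ be the flat parametrization. Evaluating $z$ along trajectories with $u=0$ gives a right inverse of $\varphi$. So $\varphi$ is a submersion, and $x$ can be completed to a chart $(x,w)$ of the $z$-space. Both $\dot w$ and $u$, which is part of $\dot x$, are functions of $(z,v)$. In the linearized loop with zero initial state, $u$ determines $x$, then $y$, then $v$. This is regularity.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $k\geq6$. There are an open dense set $\mathcal{G}_k\subset\mathcal{A}_k$ and a nonempty open set $\mathcal{W}_k\subset\mathcal{G}_k$ with the following properties, for any rotors that hold the design in a hover.
\begin{itemize}
\item[(a)] Every design in $\mathcal{G}_k$ satisfies
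\begin{align*}
\lfloor k/2\rfloor+1&\leq\nu_1\leq\lfloor 3k/4\rfloor+1,\\
\lfloor 3k/2\rfloor&\leq\nu_2\leq\lfloor 7k/4\rfloor+1 .
\end{align*}
\item[(b)] Every design in $\mathcal{W}_k$ satisfies
\[
\nu_1=\lfloor 3k/4\rfloor+1,\qquad \nu_2\geq\lfloor 7k/4\rfloor .
\]
\end{itemize}
\end{theorem}

It is deduced in Section \ref{sec:arms} from the next two theorems, which hold for every $k$ and every hovering design.

\begin{theorem}\label{thm:lower}
(a) $\nu_1\geq k-\delta$. If $\beta$ has rank two on $\Hc$, then $\nu_1\geq k-\delta+1$.

(b) $\nu_2\geq 2k-\delta-\delta_0-2$. If the rank condition holds, then $\nu_2\geq 2k-\delta$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For $r\in\{1,2\}$, $\nu_r\leq rk+2$. If there is an admissible $a$-frame, then $\nu_r\leq rk+1-a$.
\end{theorem}

\subsection{Proof of the Lower Bounds}

Fix a linearizing compensator, and work in a small box around $z=0$. The map $z\mapsto x$ is a submersion. We use coordinates on $Q$ centered at $q_0$.

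\begin{lemma}\label{lem:order}
If $F$ and its first $j$ time derivatives are functions of $x$, then $F$ depends only on the $y_i^{(l)}$ with $l\leq\kappa_i-1-j$.
\end{lemma}
\begin{proof}
Let $y_i^{(l)}$ be the highest derivative of $y_i$ on which $F$ depends. Then $\partial\dot F/\partial y_i^{(l+1)}=\partial F/\partial y_i^{(l)}$. Repeating this, $F^{(j)}$ depends on $y_i^{(l+j)}$, so $l+j\leq\kappa_i-1$.
\end{proof}

By \eqref{eq:dyn} and $r\leq 2$, the lemma applies to $p$ and $L$ with $j=r$, to $q$ with $j=1$, and to $f$ with $j=r-1$.

For a vector function $F(z)$, let $\hat F(s)$ be the polynomial matrix with columns
\[
\hat F_i(s)=\sum_l \frac{\partial F}{\partial y_i^{(l)}}(0)\,s^l,\qquad i=1,\dots,m .
\]
Time differentiation multiplies $\hat F$ by $s$. With $W_0=W(q_0)$ and a constant matrix $W_1$, the linearization of \eqref{eq:dyn} reads
\begin{equation}\label{eq:lin}
\begin{gathered}
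s\hat p=m_tg\,\beta\hat q+e_3\mathbf{1}^T\hat f,\\
s\hat L=W_0\hat f+W_1\hat q,\qquad \hat L=s\,\Theta_0\hat q .
\end{gathered}
\end{equation}
The transfer matrix from $v$ to $u$ has columns $s^{-\kappa_i}(s^2\hat\eta_i,s^r\hat f_i)$. By regularity, $(\hat q,\hat f)$ is injective on $\R(s)^m$. By \eqref{eq:lin}, $\hat f$ therefore embeds $\ker\hat q$ in $\ker W_0$, and embeds $\ker\hat q\cap\ker\hat p$ in $\ker W_0\cap\ker\mathbf{1}^T$. Over $\R(s)$, this gives
\begin{equation}\label{eq:ker}
\dim\ker\hat q\leq N-3,\quad \dim(\ker\hat q\cap\ker\hat p)\leq N-4 .
\end{equation}
In particular $\hat q$ has full row rank $k+3$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $r=1$, and let $Z$ be the space of the coordinates $y_i^{(l)}$ with $l\leq\kappa_i-2$. Its dimension is $n+\nu-m=k+9+\nu$. By Lemma \ref{lem:order}, $\pi=(p,L,q)$ is defined on $Z$. It is a submersion with fibers of dimension $\nu$.

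Let $V$ be the distribution on $Z$ spanned by the fields $X_i=\partial/\partial y_i^{(\kappa_i-2)}$ with $\kappa_i\geq2$. If $\kappa_i=1$, then $\hat q_i=\hat p_i=0$. By \eqref{eq:ker} there are at most $N-4$ such indices, so $\dim V\geq k+4$.

Put $\gamma=(b_1/b_3,b_2/b_3)$ and $\bar p=(p_1,p_2)$. From \eqref{eq:dyn},
\begin{equation}\label{eq:pfaff}
\dot{\bar p}-\gamma\dot p_3=m_tg\,\gamma,\qquad \Theta_q(\dot q)=L .
\end{equation}
The right sides are functions on $Z$. Differentiating with respect to $y_i^{(\kappa_i-1)}$ shows that the forms $d\bar p-\gamma\,dp_3$ and $\Theta$, pulled back to $Z$, vanish on $V$. Since the $X_i$ commute, $d\gamma\wedge dp_3$ and $d\Theta$ vanish on $V$ too. Hence $dq(V)$ is horizontal and isotropic, and has dimension at most $\delta$. Also $d\bar p$ is determined on $V$ by $dp_3$. Therefore
\begin{equation}\label{eq:chain}
k+4\leq\dim V\leq\nu+\dim d\pi(V)\leq\nu+4+\delta ,
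\end{equation}
which is the first claim.

Suppose that $\beta$ has rank two on $\Hc$ and that $\nu=k-\delta$. Then equality holds throughout \eqref{eq:chain} at every point near $0$. Thus $\ker d\pi\subset V$, and $V$ contains a vector $X$ with $dp_3(X)=1$ and $dq(X)=0$. Contracting $d\gamma\wedge dp_3$ with $X$ gives $d\gamma=0$ on $V$. So $\gamma$ and $P=\bar p-\gamma p_3$ are constant on the leaves of $V$. It follows that $\dot\gamma$ and $\dot P$ are functions on $Z$ that are affine on each leaf. By \eqref{eq:pfaff},
\[
(A_1,A_2)\triangleq p_3\dot\gamma=m_tg\,\gamma-\dot P
\]
is affine on each leaf as well.

Changing $\dot\eta$ at fixed $(p,L,q)$ changes $\dot q$ by an arbitrary horizontal vector. By the hypothesis on $\beta$, the map $(\pi,\dot\gamma)$ is therefore a submersion. So $d\dot\gamma$ maps $\ker d\pi\subset V$ onto $\R^2$. On a leaf, $\dot\gamma_1$ and $\dot\gamma_2$ are thus coprime polynomials of degree one. The identity $\dot\gamma_1A_2=\dot\gamma_2A_1$ forces $A_1$ to be a constant multiple of $\dot\gamma_1$. Then $p_3$ is constant on the leaf, which contradicts $dp_3(X)=1$.
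\end{proof}

For $r=2$ we use the quadratic part of the reconstruction equation. A polynomial of negative degree is understood to be zero.

\begin{lemma}\label{lem:quad}
Let $r=2$ and $G_{ij}(s)=\Omega(\hat q_i(-s),\hat q_j(s))$. Then every $\kappa_i\geq2$, and
\begin{equation}\label{eq:deg}
\deg\Theta_0\hat q_i\leq\kappa_i-4,\qquad \deg G_{ij}\leq\kappa_i+\kappa_j-7 .
\end{equation}
If $\kappa_i=2$, then $\hat p_i=0$ and $G_{ij}=0$ for all $j$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:order}, $q$ and $f$ involve $y_i$ only up to order $\kappa_i-2$, and $p$ and $L$ only up to order $\kappa_i-3$. Since $(\hat q_i,\hat f_i)\neq0$, we have $\kappa_i\geq2$. The claim on $\hat p_i$ is immediate, and the first bound follows from $\hat L=s\Theta_0\hat q$.

Expand $\Theta_q(\dot q)=\Theta_0\dot q+B(q,\dot q)+O(|q|^2|\dot q|)$ with $B$ bilinear. Then $\Omega(h,h')=B(h,h')-B(h',h)$, and
\[
L=\tfrac{d}{dt}\big[\Theta_0q+\tfrac12B(q,q)\big]+\tfrac12\Omega(q,\dot q)+O(|z|^3).
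\]
Let a superscript $[j]$ denote the Taylor terms of degree $j$ in $y$ and its derivatives. Time differentiation preserves this degree. Hence, for some quadratic form $K$,
\begin{equation}\label{eq:quad}
L^{[2]}=\tfrac{d}{dt}K+\tfrac12\Omega\big(q^{[1]},\dot q^{[1]}\big).
\end{equation}
Evaluate \eqref{eq:quad} on $y(t)=\lambda e^{-st}\mathbf{e}_i+\lambda'e^{st}\mathbf{e}_j$, where the $\mathbf{e}_i$ are the unit vectors of $\R^m$, and take the coefficient of $\lambda\lambda'$. In any quadratic form this coefficient is independent of $t$, so $\frac{d}{dt}K$ contributes nothing. The last term contributes $sG_{ij}(s)$. The left side is a combination of the monomials $(-s)^ls^{l'}$ with $0\leq l\leq\kappa_i-3$ and $0\leq l'\leq\kappa_j-3$. This proves both claims on $G_{ij}$.
\end{proof}

Call an $\R(s)$-subspace $E\subset\R(s)^{k+3}$ {\em null} if $\Theta_0\phi=0$ and $\Omega(\phi(-s),\phi'(s))=0$ for all $\phi,\phi'\in E$. It suffices to check this on a spanning set.

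\begin{lemma}\label{lem:basis}
Every subspace $E\subset\R(s)^{k+3}$ has a polynomial basis whose values at $s=0$ are independent. If $E$ is null, then $\dim E\leq\delta$.
\end{lemma}
\begin{proof}
Take a polynomial basis $\phi_i$ of least total degree \cite{Forney}. Suppose $\sum c_i\phi_i(0)=0$ with real $c\neq0$. Among the $\phi_i$ with $c_i\neq0$, replace one of highest degree by $s^{-1}\sum c_i\phi_i$. This lowers the total degree, a contradiction. If $E$ is null, the values $\phi_i(0)$ span an isotropic subspace of $\Hc$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $I=\{i:\kappa_i\leq3\}$ and $J=\{i:\kappa_i\leq4\}$. Let $n_2$ count the indices with $\kappa_i=2$, and $n_5$ those with $\kappa_i\geq5$. Then $\sum\kappa_i\geq4m-|I|-n_2+n_5$, so \eqref{eq:dims} and \eqref{eq:count} give
\begin{equation}\label{eq:nu}
\nu\geq 2k+2N-9-|I|-n_2+n_5 .
\end{equation}
By \eqref{eq:deg}, the columns $\hat q_i$ with $i\in I$ span a null subspace. Lemma \ref{lem:basis} and \eqref{eq:ker} give
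\begin{equation}\label{eq:I}
|I|\leq\delta+N-3 .
\end{equation}
If $\kappa_i=2$, then $\Theta_0\hat q_i=0$ and $G_{ij}=0$ for all $j$. Since $\hat q$ has full row rank, every coefficient $h$ of $\hat q_i$ lies in $\Hc$ and satisfies $\Omega(h,\cdot)=0$. So these columns have rank at most $\delta_0$. They also have $\hat p_i=0$, and \eqref{eq:ker} gives $n_2\leq\delta_0+N-4$. The first claim now follows from \eqref{eq:nu}.

Assume the rank condition. Then $\delta_0=0$, and by \eqref{eq:nu} it suffices to prove
\begin{equation}\label{eq:goal}
|I|-n_5\leq\delta+N-5 .
\end{equation}
For $n_5\geq2$ this follows from \eqref{eq:I}. Let $n_5\leq1$. Write $\R^I\subset\R^J\subset\R^m$ for the coordinate subspaces, and put
\[
C=\{c\in\R^J:\hat q(0)c=0\}.
\]
The first equation of \eqref{eq:lin} at $s=0$ gives $\beta\hat q(0)=0$, because $\beta$ takes values in $e_3^\perp$. So $\hat q(0)$ has rank at most $k+1$, and
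\begin{equation}\label{eq:C1}
\dim C\geq N-1-n_5 .
\end{equation}
For $c\in C$ the vector $\phi_c=s^{-1}\hat q\,c$ is polynomial. For $c,c'\in C$ and $i\in I$, the polynomials
\[
\Theta_0\phi_c,\quad \Omega(\phi_c(-s),\phi_{c'}(s)),\quad \Omega(\phi_c(-s),\hat q_i(s))
\]
have negative degree by \eqref{eq:deg}, so they vanish. Thus $\hat q(\R^I+C)$ spans a null subspace. As for \eqref{eq:I}, we obtain
\begin{equation}\label{eq:C2}
\dim(\R^I+C)\leq\delta+N-3 .
\end{equation}

Now let $c\in\R^I\cap C$. By \eqref{eq:deg}, $\Omega(\phi_c(-s),\hat q_j(s))=0$ for every $j\in J$. These $\hat q_j$ span a subspace of codimension at most $n_5\leq1$. Suppose $\phi_c\neq0$, and let $h\in\Hc$ be its lowest nonzero coefficient. Pair $\phi_c$ with the basis of that subspace given by Lemma \ref{lem:basis}, and take the lowest coefficients. This shows that $\Omega(h,\cdot)$ vanishes on a hyperplane of $T_{q_0}Q$, contrary to the rank condition. So $\hat q\,c=0$, and \eqref{eq:ker} gives $\dim(\R^I\cap C)\leq N-3$. With \eqref{eq:C1} and \eqref{eq:C2},
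\[
|I|+(N-1-n_5)-(N-3)\leq\delta+N-3,
\]
which is \eqref{eq:goal}.
\end{proof}

\subsection{Equivalence to a Smaller Trivial System}

A configuration coordinate whose velocity does not appear in $L$ has to be differentiated once less. An admissible $a$-frame provides $a$ such coordinates.

\begin{lemma}\label{lem:fol}
Let $h_1,\dots,h_a$ be an admissible frame. There is an analytic chart $q=\Phi(\sigma,\zeta)$, with $\sigma\in\R^a$, $\zeta\in\R^{k+3-a}$ and $\Phi(0)=q_0$, such that $\partial_{\sigma_i}\Phi(0)=h_i$ and $\Theta(\partial_{\sigma_i}\Phi)\equiv0$ for all $i$.
\end{lemma}
\begin{proof}
Write $\partial_i=\partial_{\sigma_i}$. Let $\Phi_0(\zeta)$ parametrize a linear complement of the span of the frame. Suppose that $j<a$ and that an analytic $\Phi_j(\sigma_1,\dots,\sigma_j,\zeta)$ has the two stated properties for $i\leq j$. Consider the linear equations in $X$
\[
\Theta_q(X)=0,\qquad d\Theta_q(\xi_i,X)=0,\quad i=1,\dots,j .
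\]
At $(q,\xi)=(q_0,h_1,\dots,h_j)$ they have full rank $3+3j$, and $h_{j+1}$ solves them. The orthogonal projection $X(q,\xi)$ of $h_{j+1}$ onto their solution space is therefore analytic nearby. By the Cauchy--Kovalevskaya theorem, the problem
\[
\partial_{j+1}\Phi=X(\Phi,\partial_1\Phi,\dots,\partial_j\Phi),\qquad \Phi|_{\sigma_{j+1}=0}=\Phi_j
\]
has an analytic solution $\Phi=\Phi_{j+1}$ near $0$. It satisfies $\partial_{j+1}\Phi(0)=h_{j+1}$ and $\Theta(\partial_{j+1}\Phi)=0$. For $i\leq j$,
\[
\partial_{j+1}[\Theta(\partial_i\Phi)]=\partial_i[\Theta(\partial_{j+1}\Phi)]+d\Theta(\partial_{j+1}\Phi,\partial_i\Phi)=0 .
\]
So $\Theta(\partial_i\Phi)$ remains zero. The last map $\Phi_a$ has an invertible differential at $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $N-4$ linear functions $\chi$ of $f-f_0$ such that $f\mapsto(\mathbf{1}^Tf,W(q)f,\chi)$ is invertible near $q_0$.

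Suppose that an admissible $a$-frame exists. Take the chart of Lemma \ref{lem:fol} and let $\xi=(\sigma_3,\dots,\sigma_a)$. Since $\beta h_1$ and $\beta h_2$ are independent, $(b_1,b_2,\xi,\zeta)$ is also a chart of $Q$. Moreover $\Theta=A(q)\,d\zeta$ for a matrix function $A$. We claim that the $m$ functions
\[
y=(p,\zeta,\xi,\chi)
\]
are flat outputs. The vector $\dot p+m_tge_3$ has norm $\mathbf{1}^Tf$ and direction $b$. Hence
\[
q=q(\dot p,\xi,\zeta),\qquad L=A(q)\dot\zeta ,
\]
and $f$ is determined by $q$, $\mathbf{1}^Tf$, $\dot L$ and $\chi$. Conversely, these formulas turn every curve $y(t)$ near the hover into a solution of \eqref{eq:dyn}.

The state $x$ involves $p$ and $\zeta$ up to order $r+1$, $\xi$ up to order $r$, and $\chi$ up to order $r-1$. By \eqref{eq:count}, the compensator has order
\begin{multline*}
(r+2)(k+6-a)+(r+1)(a-2)+r(N-4)-n\\=rk+1-a .
\end{multline*}

Without a frame, take the outputs $(p,\psi,\eta)$ of \cite{Wei}, where $\psi$ is the yaw, together with $\chi$. Now $q=q(\dot p,\psi,\eta)$ and $L=\Theta_q(\dot q)$. The same argument gives the order $3(r+3)+(k+1)(r+2)+r(N-4)-n=rk+2$.
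\end{proof}

\section{Arms with Quaternionic Curvature}\label{sec:arms}

We now construct designs on which the lower and upper bounds meet, exactly for $r=1$ and to within one for $r=2$.

\subsection{A Four-Joint Module}

Let a rigid body have mass $M$ and central second moment $\Sigma$. Let $U,U'$ be two of its velocity fields, with CoM velocities $v,v'$ and angular velocities $w,w'$. The identity $(w\times\rho)\times(w'\times\rho)=\rho\rho^T(w\times w')$ gives
\begin{equation}\label{eq:body}
\int U\times U'\,d\mu=M\,v\times v'+\Sigma\,(w\times w').
\end{equation}

The {\em module} is the following arm on a fixed base. Its four axes have directions $e_1,e_2,e_3,e_3$ and pass through $0$, $0$, $(2,0,0)$ and $(0,-1,0)$, respectively.
\begin{itemize}
\item Links 1 and 2 are massless.
\item Link 3 has mass $1$, CoM $(1,1,0)$ and $\Sigma=\mathrm{diag}(2,0,0)$. Unit rates of joints 1, 2, 3 give its CoM the velocities $e_3$, $-e_3$, $-e_1-e_2$.
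\item Link 4 has mass $1/2$, CoM $0$ and $\Sigma=I$. Unit rates of joints 1 to 4 give its CoM the velocities $0$, $0$, $-2e_2$, $-e_1$.
\end{itemize}
Let $E_1,\dots,E_4$ be the unit joint rates, and $U_i$ the velocity field of $E_i$. Define a skew form $\omega$ on $\R^4$ by $\omega_{ij}=\omega(E_i,E_j)=\int U_i\times U_j\,d\mu$. Summing \eqref{eq:body} over the links,
\begin{equation}\label{eq:table}
\begin{aligned}
\omega_{12}&=e_3, & \omega_{13}&=e_1-2e_2, & \omega_{14}&=-e_2,\\
\omega_{34}&=-e_3, & \omega_{23}&=2e_1+e_2, & \omega_{24}&=e_1 .
\end{aligned}
\end{equation}
Let $\theta^1,\dots,\theta^4$ be dual to the basis $E_1,\,E_2,\,E_3-2E_4,\,E_4$, and declare this basis orthonormal. The three components of $\omega$ are
\[
\theta^{13}+\theta^{24},\qquad \theta^{23}-\theta^{14},\qquad \theta^{12}-\theta^{34},
\]
where $\theta^{ij}=\theta^i\wedge\theta^j$. They equal $\langle J_l\,\cdot,\cdot\rangle$, $l=1,2,3$, for skew orthogonal matrices with
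\begin{equation}\label{eq:quat}
J_1^2=J_2^2=J_3^2=-I,\qquad J_1J_2=-J_2J_1=J_3 .
\end{equation}
The same relations hold for a direct sum of $a$ copies of $\omega$. If $S\subset\R^{4a}$ is isotropic for this sum, then \eqref{eq:quat} shows that
\begin{equation}\label{eq:orth}
S,\;J_1S,\;J_2S,\;J_3S\ \text{ are mutually orthogonal.}
\end{equation}
In particular $\dim S\leq a$.

A {\em module of size $l\leq4$} is obtained by locking all joints after the first $l$. Its form is the restriction of $\omega$ to the span of $E_1,\dots,E_l$.

\subsection{Stacking the Modules}

Each design defines a pair $(\Omega,\beta)$ on $\Hc\cong\R^k$, which depends analytically on the design. Call a pair {\em attainable} if it is a limit of pairs of designs, after changes of basis in $\R^k$ and multiplication of $\Omega$ and $\beta$ by nonzero scalars.

\begin{lemma}\label{lem:stack}
Take modules whose sizes add up to $k$, the first of size at least two. The direct sum of their forms is part of an attainable pair $(\Omega_*,\beta_*)$. Here $\beta_*$ depends only on the rates of the first module, and maps its vectors $E_1,E_2$ to independent vectors.
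\end{lemma}
\begin{proof}
Give the base unit mass, unit inertia tensor, and CoM at the origin. Mount the first module on it. Mount each further module, translated at will, on the last link of the previous one. Multiply the mass measure of module $j$ by $\epsilon^{2j}$.

Let $h=(h^{(1)},h^{(2)},\dots)\in\R^k$ stand for the joint rates $\epsilon^{-j}h^{(j)}$ in module $j$. With the base held fixed, the velocity field $U_h$ on module $j$ is $\epsilon^{-j}(U_{h^{(j)}}+O(\epsilon))$, where $U_{h^{(j)}}$ is the field of the isolated module. Thus $U_h$ is bounded in $L^2(\mu)$, and
\[
\int U_h\times U_{h'}\,d\mu=\sum_j\omega\big(h^{(j)},h'^{(j)}\big)+O(\epsilon).
\]
The linear momentum of $U_h$ is $O(\epsilon)$. Its angular momentum about the origin is $\epsilon\,\ell(h^{(1)})+O(\epsilon^2)$, where $\ell$ is the angular momentum of the unscaled first module.

The horizontal field $d\rho(h)$ is $U_h$ minus the rigid field of the whole system that has the same two momenta. The locked inertia tends to that of the base. So this rigid field is $O(\epsilon)$, and its angular velocity is $\epsilon\,\ell(h^{(1)})+O(\epsilon^2)$. By \eqref{eq:curv}, $\Omega/2$ tends to the direct sum as $\epsilon\to0$, and $\beta/\epsilon$ tends to
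\[
\beta_*h=-\ell(h^{(1)})\times e_3 .
\]
For $i=1,2$ we have $\ell(E_i)=\mathbb{I}e_i$, where $\mathbb{I}\succ0$ is the inertia tensor of the module about the origin. The upper left $2\times2$ block of $\mathbb{I}$ is invertible, so $\beta_*E_1$ and $\beta_*E_2$ are independent.

For fixed $\epsilon$, the massless links and singular second moments are limits of positive ones. The pair is continuous under this limit, because the base keeps the locked inertia invertible.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $a=\lceil k/4\rceil\geq2$. The {\em standard stack} consists of $a-1$ modules of size four followed by one of size $k-4(a-1)$. Consider three properties of a pair $(\Omega,\beta)$:
\begin{itemize}
\item[(P1)] there is an admissible $a$-frame;
\item[(P2)] the rank condition holds, even for complex $h$;
\item[(P3)] the third component of $\Omega$ has rank $2\lfloor k/2\rfloor$.
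\end{itemize}
Each is invariant under changes of basis and rescaling. We show that each is Zariski open and holds at an attainable pair. It then holds for some design. Since $\mathcal{A}_k$ is connected, it holds off the zero set of a nonzero analytic function, hence on an open dense set.

{\em (P1).} In the standard stack, the second module has size at least two because $k\geq6$. With superscripts indicating the module, take
\[
h_1=E_1^{(1)}+E_1^{(2)},\qquad h_2=E_2^{(1)}-E_2^{(2)},
\]
and $h_j=E_1^{(j)}$ for $3\leq j\leq a$. Their span is isotropic, and $\beta_*h_1,\beta_*h_2$ are independent. If $a\geq3$, then $h_1,\dots,h_{a-1}$ lie in modules of size four, and the required covectors are independent by \eqref{eq:orth}. If $a=2$, the components of $\Omega_*(h_1,\cdot)$ are already independent on the first module. So the frame is admissible.

For openness, start from any pair with an admissible frame $(h_j)$. For another pair put $h'_1=h_1$, and let $h'_{j+1}$ be the orthogonal projection of $h_{j+1}$ onto the common kernel of $\Omega(h'_1,\cdot),\dots,\Omega(h'_j,\cdot)$. The $h'_j$ are rational functions of the pair, and equal $h_j$ at the starting pair. They form an admissible frame wherever finitely many denominators and minors are nonzero.

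{\em (P2).} The property fails exactly when the $2\times2$ minors of $\Omega(h,\cdot)$ have a common zero $h$ in complex projective space. By elimination theory, this is a Zariski closed condition on $\Omega$. Every $k\geq6$ is a sum of threes and fours, and (P2) passes to direct sums. So it suffices to check modules of these two sizes.

For size three, $\omega_{12},\omega_{13},\omega_{23}$ are independent by \eqref{eq:table}. The form is then the cross product followed by an invertible map, and has rank two at every $h\neq0$. For size four, let $h\neq0$. The vectors $c\in\mathbb{C}^3$ with $\sum c_lJ_lh=0$ form a subspace on which $\sum c_l^2=0$, by \eqref{eq:quat}. Such a subspace has dimension at most one, so the rank is at least two.

{\em (P3).} Maximal rank is a Zariski open condition. By \eqref{eq:table}, the third component has rank $0,2,2,4$ on modules of size $1,2,3,4$. So the standard stack satisfies (P3).

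Let $\mathcal{G}_k$ be the set of designs with all three properties. On it, (P3) gives $\delta\leq\lceil k/2\rceil$, and (P1) shows that $\beta$ has rank two on $\Hc$. Theorems \ref{thm:lower} and \ref{thm:upper} give
\begin{equation}\label{eq:final}
\begin{aligned}
k+1-\delta&\leq\nu_1\leq k+1-a,\\
2k-\delta&\leq\nu_2\leq2k+1-a .
\end{aligned}
\end{equation}
This proves (a).

The form of the standard stack is a restriction of the sum of $a$ copies of $\omega$. By \eqref{eq:orth} it has $\delta\leq a$. This condition is open and invariant, so it holds on a nonempty open set of designs. Let $\mathcal{W}_k$ be the intersection of that set with the open dense set $\mathcal{G}_k$. Then (b) follows from \eqref{eq:final}.
\end{proof}

\subsection{Results Discussion}

The rotor voltages reach $L$ only after $r+1$ differentiations, while the joint torques reach the configuration after two. The reconstruction equation ties these variables together. In \eqref{eq:quad}, a change of coordinates can absorb the total derivative, but the curvature term remains and has to be paid for with compensator states.

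The effect is visible for ordinary numbers of joints. A generic six-joint AM has $9\leq\nu_2\leq11$, while the construction from the outputs of \cite{Wei} uses $14$ integrators. For $k=3$, the module of size three shows that the three vectors $\Omega(E_i,E_j)$, $i<j$, are generically independent. Then $\delta=1$ and the rank condition holds, so $\nu_2\geq5$. Theorem \ref{thm:lower} also applies to planar arms. Whenever one component of $\Omega$ has rank $2\lfloor k/2\rfloor$ on $\Hc$, we have $\delta\leq\lceil k/2\rceil$ and $\delta_0\leq1$, so $\nu_2\geq\lfloor3k/2\rfloor-3$.

The bounds are local at a hover and concern regular feedback with joint torques as direct inputs. They do not cover feedback that gives up inputs, input-output linearization with internal dynamics, or quasi-static feedback \cite{Delaleau}, which uses derivatives of the new input. The designs constructed for Theorem \ref{thm:main}(b) have link masses that decrease rapidly along the arm. Part (a) has no such restriction.

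\section{Conclusion}

Once the rotor motors are modeled, no fixed number of integrators linearizes all aerial manipulators by regular feedback at a hover. Over the generic class $\mathcal{G}_k$, $k\geq6$, the largest minimal order is exactly $\lfloor3k/4\rfloor+1$ for first-order motors. For second-order motors it is $\lfloor7k/4\rfloor$ or $\lfloor7k/4\rfloor+1$.

We have not decided between these last two values. It also remains to find the exact order for designs with $\delta>\lceil k/4\rceil$, where a largest isotropic subspace need not be tangent to a horizontal foliation.

\end{document}
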